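# QUADRATIC VARIATION OF THE CONDITIONAL L₁-MEDIAN ALONG A FILTRATION (EUCLIDEAN, NON-COLLINEAR CASE)

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $Y$ be a random vector in $\mathbb R^d$ ($d\ge2$), let $(\mathcal F_t)$ be a filtration satisfying the usual conditions, and let $m_t$ be the Euclidean L₁-median of the law of $Y$ given $\mathcal F_t$. We study $m$ before the first time at which this law is carried by a line. With no further assumption, we prove that $m$ has a quadratic variation, and finite $p$-variation for all $p>2$. If the conditional law is continuous in $t$, then $m$ is the sum of a local martingale and a process of zero quadratic variation. Moreover, $m$ is a semimartingale if the conditional laws give mass $O(r^\gamma)$, uniformly, to balls of radius $r$ for some $\gamma>2$. This fails for $\gamma=2$.

**AMS subject classification:** 60G44; 60H05; 60G57; 62H12.
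**Key-words and phrases:** L₁-median, conditional median, quadratic variation, Dirichlet process, measure-valued martingale.

## 1 Introduction

### 1.1 The conditional L₁-median. Objectives of the paper

When errors are measured by distance, the best prediction of a random vector with law $\mu$ is an L₁-median of $\mu$, that is, a minimizer of
$$\varphi_\mu(x)=\int(|y-x|-|y|)\,\mu(dy).$$
Kemperman [12] showed that it is unique, and depends continuously on $\mu$, unless $\mu$ is carried by a line. Cadre [2] used the quadratic growth of $\varphi_\mu$ to obtain a Hölder estimate of order $1/2$ for the bounded Lipschitz metric, and applied it to the conditional L₁-median given a covariate. Conditional medians given a σ-field were studied by Valadier [20] and Bru and Heinich [1].

We ask how this prediction moves as information accumulates. The conditional mean is a martingale. It therefore has finite $p$-variation for $p>2$ (Lépingle [13]), a quadratic variation, and an Itô formula. The conditional median is a nonlinear function of a measure-valued martingale, and a Hölder estimate of order $1/2$ suggests nothing better than $p>4$. On the real line, its $p$-variation can be infinite for every $p$ (Remark 2.1).

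Our main result is that, for the Euclidean norm and as long as the conditional law is not carried by a line, the conditional L₁-median has all three properties. No density or moment is required, and the filtration is arbitrary. We also find the exponent of concentration on small balls above which the median must be a semimartingale.

The closest work we know is that of Prokaj and Bondici [18]. They proved that a particular real conditional median, which also appears in Hu and Warren [11], is not a semimartingale. Itô formulas for flows of conditional laws (Cox et al. [4], Guo and Zhang [9]) concern twice differentiable functionals, and the median is not differentiable in general. Quadratic variations of nonsmooth functions were obtained by Lowther [14] for real semimartingales and by Föllmer and Protter [8] for multidimensional Brownian motion. Here the underlying martingale is infinite dimensional and may be arbitrarily degenerate.

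The proof of the main result has three ingredients. First, the median does almost none of its moving near strong concentrations of mass. Second, away from such concentrations, new information acts on $\varphi_\mu$ at small scales by adding a linear function. Third, the response of the median to this perturbation can be nonlinear in at most one direction. In that direction we prove that it is linear at almost every time at which the perturbation is present, by differentiating the Bayes risk in time.

Section 1.2 contains the notations, Section 2 the statements and Section 3 the proofs.

### 1.2 General notations and hypotheses

Throughout, $d\ge2$, $|\cdot|$ is the Euclidean norm and $B(x,r)$ is a closed ball. The set $\mathcal P_d$ of probability measures on $\mathbb R^d$ carries the bounded Lipschitz metric. A law is *collinear* if it is carried by a line. Its L₁-medians then form a segment of that line. We write $m(\mu)$ for the midpoint of this segment, and for the unique L₁-median in the non-collinear case. Set
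$$K(\mu)=\frac12\min_{\ell}\int\frac{\operatorname{dist}(y,\ell)^2}{(1+|y-m(\mu)|)^3}\,\mu(dy),$$
where $\ell$ runs over the lines through $m(\mu)$. Then $K$ vanishes exactly at the collinear laws. It is continuous, because the medians of a convergent sequence of laws are bounded and accumulate only at medians of the limit.

We use the following form of the growth inequality of [2]:
$$\varphi_\mu(x)-\varphi_\mu(m(\mu))\ge K(\mu)\min\big(|x-m(\mu)|^2,\,|x-m(\mu)|\big).\tag{1.1}$$
To check it, note that for $y\notin\ell$ the second derivative of $|y-\cdot|$ along $\ell$ is $\operatorname{dist}(y,\ell)^2/|y-\cdot|^3$. Hence, for $|v|=1$, the function $s\mapsto\varphi_\mu(m(\mu)+sv)-K(\mu)s^2$ is convex on $[0,1]$, with nonnegative right derivative at $0$. Convexity of $\varphi_\mu$ then covers $s>1$.

**Remark 1.1** The $l_q$-norms with $q>2$ are also considered in [2]. Quadratic growth can fail for them: the uniform law on $(\pm1,0),(0,\pm1)$ has $\varphi_\mu(x)=O(|x|^q)$. We do not treat these norms.

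Filtrations satisfy the usual conditions. A *martingale of laws* is an adapted càdlàg process $(\mu_t)$ in $\mathcal P_d$ such that $\mu_t(f)$ is a martingale for every bounded continuous $f$. The conditional laws of any random vector have such a version (Yor [21]). We write $\varphi_t=\varphi_{\mu_t}$, $m_t=m(\mu_t)$ and
$$\zeta=\inf\{t:\mu_t\text{ is collinear}\},\qquad \tau_n=\inf\{t:K(\mu_t)<1/n\text{ or }|m_t|>n\}.$$

The process $\inf_\ell\int\min(1,\operatorname{dist}(y,\ell))\,\mu_t(dy)$, with the infimum over all lines, is a nonnegative càdlàg supermartingale. It stays at zero once it or its left limit vanishes. Consequently $m$ is càdlàg on $[0,\zeta[$ and, almost surely,
$$\{t<\zeta\}=\{\mu_t\text{ is not collinear}\}=\bigcup_n\{t<\tau_n\}.\tag{1.2}$$

For vector or Hilbert valued martingales, $\langle X\rangle$ is the scalar bracket; see [15] for the corresponding calculus. We say that $X$ has *bounded rate* if $d\langle X\rangle\le C\,dt$. Given times $T_0\le T_1\le\cdots$, we put $\Delta_iX=X_{T_{i+1}}-X_{T_i}$. Finally, $v^{\otimes2}=vv^T$. Constants $C$ may depend on $d$ and $n$.

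## 2 The results

### 2.1 Variation and quadratic variation

**Theorem 2.1** *Let $(\mu_t)$ be a martingale of laws. For all finite stopping times $T_0\le T_1\le\cdots$ and every closed ball $B$ of radius $R$,*
$$E\sum_iK(\mu_{T_{i+1}})\min(|\Delta_im|^2,|\Delta_im|)\,1_{\{m_{T_i},\,m_{T_{i+1}}\in B\}}\le R.$$
*Almost surely, $m$ has finite $p$-variation on the compact subintervals of $[0,\zeta[$, for all $p>2$.*

**Remark 2.1** The restriction to $[0,\zeta[$ is necessary. Let $b$ be a Brownian motion stopped at $\pm1$, let $g(u)=\operatorname{sign}(u)/\log(e/|u|)$, and let $\nu$ be the image under $g$ of the uniform law on $[-1,1]$. The median of $\frac12\nu+\frac{1+b_t}4\delta_1+\frac{1-b_t}4\delta_{-1}$ is $g(b_t)$. The number of crossings of $[0,\lambda]$ by $b$ is of order $1/\lambda$, so this median has infinite $p$-variation for every $p$.

Theorem 2.1 bounds sums of squared increments. Our main theorem states that they converge.

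**Theorem 2.2** *Let $(\mu_t)$ be a martingale of laws.*

*i) There is a continuous matrix valued process $[m]^c$ on $[0,\zeta[$ such that, for every $t$ and every sequence of deterministic partitions of $[0,t]$ with mesh tending to $0$,*
$$\sum_i(\Delta_im)^{\otimes2}\longrightarrow[m]^c_t+\sum_{0<s\le t}(m_s-m_{s-})^{\otimes2}\quad\text{in probability on }\{t<\zeta\}.$$

*ii) If $(\mu_t)$ is continuous, there is a unique decomposition*
$$m=m_0+M+Z\quad\text{on }[0,\zeta[,$$
*where $M$ is a continuous local martingale on $[0,\zeta[$ with $M_0=0$, and $\sum_i|\Delta_iZ|^2\to0$ in the sense of i).*

**Remark 2.2** Assertion ii) says that $m$ is locally a Dirichlet process in the sense of Föllmer [7]. It applies to every random vector when the filtration is Brownian. In any filtration, i) and Föllmer's pathwise calculus [6] give, for $F\in C^2$ and on $\{t<\zeta\}$,
$$\begin{aligned}F(m_t)=F(m_0)&+\int_0^t\nabla F(m_{s-})\cdot dm_s+\frac12\int_0^t\operatorname{tr}\big(D^2F(m_s)\,d[m]^c_s\big)\\&+\sum_{0<s\le t}\big(F(m_s)-F(m_{s-})-\nabla F(m_{s-})\cdot(m_s-m_{s-})\big).\end{aligned}$$
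The first integral is the limit in probability of the left Riemann sums.

### 2.2 The semimartingale property

**Theorem 2.3** *i) Let $(\mu_t)$ be a martingale of laws, let $\gamma>2$, and put $L_t=\sup_{x,r}r^{-\gamma}\mu_t(B(x,r))$. If $\sup_{t\le t_0}L_t<\infty$ a.s., then $m$ is a semimartingale on $[0,t_0]$.*

*ii) There are a bounded random vector in $\mathbb R^2$ and a Brownian filtration such that all the conditional laws have densities bounded by one constant, and $m$ is not a semimartingale.*

**Remark 2.3** Placing the example of ii) in a plane of $\mathbb R^d$ shows that i) fails for $\gamma=2$ in every dimension. Thus uniformly bounded conditional densities force $m$ to be a semimartingale if and only if $d\ge3$.

## 3 Proofs

### 3.1 Proof of Theorem 2.1

We apply the principle that information lowers the Bayes risk (DeGroot [5]) to predictions constrained to lie in $B$. Let $z$ be the center of $B$ and
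$$U_t=\varphi_t(z)-\min_B\varphi_t\in[0,R].\tag{3.1}$$
As a supremum of martingales, $U$ is a submartingale. For stopping times $S\le T$ and bounded $\mathcal F_S$-measurable $x$, we have $E[\varphi_T(x)|\mathcal F_S]=\varphi_S(x)$. Therefore, on $\{m_{T_i}\in B\}$,
$$E[\Delta_iU|\mathcal F_{T_i}]=E\big[\varphi_{T_{i+1}}(m_{T_i})-\min_B\varphi_{T_{i+1}}\,\big|\,\mathcal F_{T_i}\big].$$
The variable on the right is nonnegative, and (1.1) bounds it from below when $m_{T_{i+1}}\in B$. Summation gives the inequality. In particular,
$$E\sum_i|\Delta_im|^2\,1_{\{T_{i+1}<\tau_n\}}\le2n^3.\tag{3.2}$$

We conclude by counting oscillations, as in Pisier and Xu [17]. Take $T_0=0$ and $T_{i+1}=t\wedge\inf\{s>T_i:|m_s-m_{T_i}|>\lambda\}$. Let $N_\lambda$ be the number of $i\ge1$ with $T_i<t\wedge\tau_n$. By (3.2), $EN_\lambda\le2n^3\lambda^{-2}$. Any subdivision of $[0,t\wedge\tau_n[$ has at most $N_\lambda$ increments larger than $2\lambda$. The sum of the $p$-th powers of its increments is thus at most $\sum(4\lambda)^pN_\lambda$, taken over the dyadic numbers $\lambda\le n$. This has finite expectation for $p>2$, and (1.2) ends the proof. □

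### 3.2 Proof of Theorem 2.2

We set up the objects involved and state six lemmas. Their proofs follow that of the theorem.

**Decomposition into scales.** Fix a smooth $\chi:\mathbb R^d\to[0,1]$, equal to $1$ on $B(0,1/2)$ and to $0$ outside $B(0,1)$. Put $\vartheta(z)=|z|(\chi(z)-\chi(2z))$. With $r$ running over $1,\frac12,\frac14,\dots$, we have $\varphi_t=\Phi^\infty_t+\sum_r\Phi^r_t$, where
$$\Phi^r_t(x)=r\int\vartheta\Big(\frac{x-y}r\Big)\mu_t(dy),\qquad \Phi^\infty_t(x)=\int\big(|x-y|(1-\chi(x-y))-|y|\big)\mu_t(dy).$$
For a half-open dyadic cube $Q$ of side $r$ and center $c_Q$, let
$$X^Q_t(w)=r^{-1}\Phi^r_t(c_Q+rw),\qquad w\in\,]-2,2[^d.$$
Fix $n$, and let $X^\infty_t$ be the restriction of $\Phi_t^\infty$ to $\{|x|<n+2\}$.

We regard these as bounded martingales in the Sobolev spaces $H^{d+2}$ of their domains, whose norms $\|\cdot\|$ control the $C^2$ norms. They are continuous if $(\mu_t)$ is. Writing $\sum_Q$ for a sum over the cubes of one side $r$, we have
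$$\|X^Q_t\|\le C\mu_t(B(c_Q,Cr)),\qquad\sum_Q\|X_t^Q\|\le C.\tag{3.3}$$

**Lemma 3.1** *For all $r$, all $\lambda>0$ and all finite stopping times $T_0\le T_1\le\cdots$,*
$$E\sum_Q\sum_i\|\Delta_iX^Q\|^2\,1_{\{\|X^Q_{T_i}\|\le\lambda,\ \|X^Q_{T_{i+1}}\|\le\lambda\}}\le C\lambda.$$
*If $(\mu_t)$ is continuous, then also $E\sum_Q\int_0^\infty1_{\{\|X^Q\|\le\lambda\}}\,d\langle X^Q\rangle\le C\lambda$.*

**Normalization in the continuous case.** Suppose that $(\mu_t)$ is continuous. Stop it at $\tau_n$ and condition on $\{\tau_n>0\}\in\mathcal F_0$. Then $K(\mu_t)\ge1/n$ and $|m_t|\le n$ for all $t$.

The Bayes risk $\varphi_t(m_t)$ is now a bounded continuous supermartingale. Let $A$ be the continuous integrable increasing process, with $A_0=0$, for which $\varphi_t(m_t)+A_t$ is a martingale. By (1.1), for finite stopping times $S\le T$,
$$E[|m_T-m_S|^2|\mathcal F_S]\le2n^2E[A_T-A_S|\mathcal F_S].\tag{3.4}$$

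For $Q$ of side $r$, let $\tilde X^Q=\int1_{\{\|X^Q\|\le r^{1/8}\}}dX^Q$. Define a clock by
$$\Theta_t=t+A_t+\langle X^\infty\rangle_t+\sum_r\sum_Q\big(r\langle X^Q\rangle_t+r^{-1/16}\langle\tilde X^Q\rangle_t\big).$$
Lemma 3.1, with $\lambda=C$ and with $\lambda=r^{1/8}$, shows that $\sup_t(\Theta_t-t)$ is integrable. In particular $\Theta$ is continuous and strictly increasing. We change time by its inverse and keep the same notations. Then $dA=a_t\,dt$, with $a$ predictable, and
$$0\le a\le1,\quad d\langle X^\infty\rangle\le dt,\quad\sum_Qd\langle X^Q\rangle\le\frac{dt}r,\quad\sum_Qd\langle\tilde X^Q\rangle\le r^{1/16}dt.\tag{3.5}$$
Lemmas 3.2 and 3.3 refer to this normalized setting. Put $\Gamma_0=\emptyset$ and, for $k\ge1$, define the predictable sets
$$\Gamma_k=\{(t,\omega):\mu_t(B(m_t,u))\le ku^{1/2}\text{ for all }u>0\},\qquad\Gamma=\bigcup_k\Gamma_k.$$

**Lemma 3.2** *Outside $\Gamma$, $a=0$ almost everywhere for $dt\otimes dP$.*

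For fixed $t$, let $P_t$ and $E_t$ denote conditioning on $\mathcal F_t$, and identify a predictable set with its section at $t$. Let $\varepsilon$ tend to $0$ along the powers of $1/2$. A sequence of variables is called $o_t(1)$ on an event of $\mathcal F_t$ if, for each $\delta>0$, $P_t(|\cdot|>\delta)\to0$ a.s. on that event.

By Fubini's theorem, almost every $t$ is a.s. a Lebesgue point of a given bounded measurable process. We use this for countably many processes, together with conditional dominated convergence. For instance, let $X$ be a continuous martingale of bounded rate and $\Lambda$ a bounded predictable process of linear maps into $\mathbb R^d$. Doob's inequality gives, for a.e. $t$ and all $N$,
$$\sup_{t\le u\le t+N\varepsilon^2}\Big|\int_t^u\Lambda\,dX-\Lambda_t(X_u-X_t)\Big|=\varepsilon\,o_t(1).\tag{3.6}$$

For a law $\mu$, set
$$\psi_\varepsilon(x)=\varepsilon^{-2}\big(\varphi_\mu(m(\mu)+\varepsilon x)-\varphi_\mu(m(\mu))\big).$$
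When $t$ is fixed, this notation refers to $\mu=\mu_t$.

**Lemma 3.3** *For each $k$ there is a continuous $\mathbb R^d$-valued martingale $W^k$ of bounded rate with the following property. Put $p_\varepsilon(s)=(W^k_{t+\varepsilon^2s}-W^k_t)/\varepsilon$. For a.e. $t$ and all $R,N$, we have on $\Gamma_k$, uniformly in $|x|\le R$ and $0\le s\le N$,*
$$\varepsilon^{-2}\big(\varphi_{t+\varepsilon^2s}(m_t+\varepsilon x)-\varphi_{t+\varepsilon^2s}(m_t)\big)=\psi_\varepsilon(x)-x\cdot p_\varepsilon(s)+o_t(1).$$

**Lemma 3.4** *Let $\mu$ be non-collinear with no atom at $m(\mu)$, and let $I=\int|y-m(\mu)|^{-1}\mu(dy)$.*

*i) If $I<\infty$, then $\psi_\varepsilon(x)\to\frac12x\cdot Hx$ locally uniformly, for a positive definite matrix $H$.*

*ii) If $I=\infty$, there is a unit vector $e$ such that, for every $c>0$,*
$$\sup\{\operatorname{dist}(x,\mathbb Re):\psi_\varepsilon(x)\le c\}\to0.$$

*Both $H$ and $e$ can be taken to be Borel functions of $\mu$.*

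**Lemma 3.5** *Let $Z$ be continuous and adapted. Assume that $E[|Z_T-Z_S|^2|\mathcal F_S]\le Ch$ for all $h>0$ and all finite stopping times $S\le T\le S+h$. Assume also that $\sup_{u\le\varepsilon^2}|Z_{t+u}-Z_t|=\varepsilon\,o_t(1)$ for a.e. $t$. Then, for every integrable stopping time $T_*$,*
$$\lim_{\delta\to0}\ \sup\ E\sum_i|\Delta_iZ|^2\,1_{\{T_{i+1}-T_i\le\delta\}}=0,\tag{3.7}$$
*the supremum being over all stopping times $T_0\le T_1\le\cdots\le T_*$.*

The last lemma is a measure-valued form of Monroe's embedding [16].

**Lemma 3.6** *Any martingale of laws $(\mu_s)_{s\le t_0}$ has the same distribution as $(\nu_{T_s})_{s\le t_0}$, where $\nu$ is a continuous martingale of laws on some filtered space and $(T_s)$ is a right-continuous nondecreasing family of integrable stopping times.*

**Proof of Theorem 2.2** Steps 1 to 4 take place in the normalized continuous setting. In Steps 1 to 3, we fix $k$ and a time $t$ outside a null set, and work on $\Gamma_k$. There $\mu_t$ has no atom at $m_t$. Let $\Sigma$ be a predictable density of the matrix bracket of $W^k$.

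*Step 1. The rescaled problem.* Let $f_\varepsilon(p)=\sup_x(p\cdot x-\psi_\varepsilon(x))$. By (1.1), $\psi_\varepsilon(x)\ge n^{-1}\min(|x|^2,|x|/\varepsilon)$. So, for $|p|<1/(n\varepsilon)$, the supremum is attained in $B(0,n|p|)$, and
$$0\le f_\varepsilon(p)\le n|p|^2/4.\tag{3.8}$$
With $u=t+\varepsilon^2s$, put
$$\xi_\varepsilon(s)=\frac{m_u-m_t}\varepsilon,\qquad\rho_\varepsilon(s)=\frac{\varphi_u(m_t)-\varphi_u(m_u)}{\varepsilon^2}\ge0.$$
The left side in Lemma 3.3 attains its minimum $-\rho_\varepsilon(s)$ at $\xi_\varepsilon(s)$. By (3.4), applied to an exit time, $P_t(\sup_{s\le N}|\xi_\varepsilon|\ge R)\le CN/R^2$. The variables $\sup_{s\le N}|p_\varepsilon|$ are also tight under $P_t$. Comparing minima in Lemma 3.3, we obtain, uniformly in $s\le N$,
$$\rho_\varepsilon=f_\varepsilon(p_\varepsilon)+o_t(1)=\xi_\varepsilon\cdot p_\varepsilon-\psi_\varepsilon(\xi_\varepsilon)+o_t(1).\tag{3.9}$$

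*Step 2. The function $f_\varepsilon$ becomes quadratic.* In case ii) of Lemma 3.4, put $\sigma^2=e\cdot\Sigma_te$. Define
$$B^k_t=\begin{cases}H^{-1}&\text{if }I<\infty,\\2a_t\sigma^{-2}ee^T&\text{if }I=\infty,\ \sigma>0,\\0&\text{if }I=\infty,\ \sigma=0.\end{cases}$$
We claim that in the first two cases, almost surely,
$$f_\varepsilon(p)\to\tfrac12\,p\cdot B^k_tp\quad\text{locally uniformly}.\tag{3.10}$$
The first case follows from Lemma 3.4 i).

In the second case, put $g_\varepsilon(b)=f_\varepsilon(be)$ and $\ell_\varepsilon=e\cdot p_\varepsilon$. By Lemma 3.4 ii), the maximizers defining $f_\varepsilon$ approach $\mathbb Re$. Hence $f_\varepsilon(p)-g_\varepsilon(e\cdot p)\to0$ locally uniformly, and (3.9) becomes $\rho_\varepsilon=g_\varepsilon(\ell_\varepsilon)+o_t(1)$.

Fix rational $\alpha,\beta>0$. Let $S$ be the smallest of the following three times:

- the exit time of $\ell_\varepsilon$ from $]-\alpha,\beta[$;
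- the constant $N$;
- the first time at which $\rho_\varepsilon$ reaches $1+n(\alpha+\beta)^2$.

The processes
$$\rho_\varepsilon(s)-\varepsilon^{-2}(A_{t+\varepsilon^2s}-A_t),\qquad\ell_\varepsilon(s),\qquad\ell_\varepsilon(s)^2-\langle\ell_\varepsilon\rangle_s$$
are continuous martingales starting from $0$. Since $t$ is a Lebesgue point of $a$ and $\Sigma$,
$$E_t\rho_\varepsilon(S)=a_tE_tS+o(1),\qquad E_t\ell_\varepsilon(S)=0,\qquad E_t\ell_\varepsilon(S)^2=\sigma^2E_tS+o(1).$$
The variables $\rho_\varepsilon(S)$ and $g_\varepsilon(\ell_\varepsilon(S))$ are bounded uniformly in small $\varepsilon$. It follows that
$$E_t\big[g_\varepsilon(\ell_\varepsilon(S))-a_t\sigma^{-2}\ell_\varepsilon(S)^2\big]\to0.$$
By (3.8), the probability that $S$ is the third time tends to $0$. Also
$$P_t(S=N)\le\frac{E_tS}N\le\frac{(\alpha+\beta)^2}{\sigma^2N}+o(1).$$
Thus, up to $O(1/N)+o(1)$ in total variation, $\ell_\varepsilon(S)$ has the centered law on $\{-\alpha,\beta\}$. Letting $\varepsilon\to0$ and then $N\to\infty$, we get
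$$g_\varepsilon(\beta)+\frac\beta\alpha\,g_\varepsilon(-\alpha)\to\frac{a_t}{\sigma^2}\,\beta(\alpha+\beta).$$
By (3.8), the second term on the left lies in $[0,n\alpha\beta/4]$. As $\alpha$ is arbitrary, $g_\varepsilon(\beta)\to a_t\sigma^{-2}\beta^2$. Negative arguments are treated symmetrically, and convexity gives (3.10). By (3.8) again, $B^k_t$ has operator norm at most $n/2$.

*Step 3. The response is linear.* We show that
$$\sup_{s\le1}|\xi_\varepsilon(s)-B^k_tp_\varepsilon(s)|=o_t(1).\tag{3.11}$$
In the first two cases, (3.9) and (3.10) give, for each vector $q$,
$$q\cdot\xi_\varepsilon\le f_\varepsilon(p_\varepsilon+q)-f_\varepsilon(p_\varepsilon)+o_t(1)=q\cdot B_t^kp_\varepsilon+\tfrac12q\cdot B^k_tq+o_t(1).$$
Taking for $q$ arbitrarily small positive and negative multiples of the basis vectors proves (3.11).

In the third case, $\ell_\varepsilon=e\cdot p_\varepsilon$ is $o_t(1)$, because its bracket tends to $0$. By (3.9), $\psi_\varepsilon(\xi_\varepsilon)\le\xi_\varepsilon\cdot p_\varepsilon+o_t(1)$, and the right side is tight. Lemma 3.4 ii) then gives $\operatorname{dist}(\xi_\varepsilon,\mathbb Re)=o_t(1)$. Hence $\xi_\varepsilon\cdot p_\varepsilon$ is $o_t(1)$, and so are $\psi_\varepsilon(\xi_\varepsilon)$ and $\xi_\varepsilon$.

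*Step 4. Proof of ii).* The variables $|B^k_tp_\varepsilon(1)|^2$ are uniformly integrable under $P_t$, and their means tend to $\operatorname{tr}(B^k_t\Sigma_tB^k_t)$. By (3.11) and (3.4), this trace is at most $2n^2$ on $\Gamma_k$, whatever $k$ is. Therefore the sum of orthogonal martingales
$$M=\sum_{k\ge1}\int1_{\Gamma_k\setminus\Gamma_{k-1}}B^k\,dW^k$$
is a continuous martingale of bounded rate.

Let $Z=m-m_0-M$. The first assumption of Lemma 3.5 follows from (3.4) and (3.5). For the second, put $\Gamma'=\Gamma_k\setminus\Gamma_{k-1}$ and apply (3.6) to both terms of
$$M=\int1_{\Gamma'}B^kdW^k+\int(1-1_{\Gamma'})\,dM.$$
On $\Gamma'$ this gives $M_{t+\varepsilon^2s}-M_t=\varepsilon(B^k_tp_\varepsilon(s)+o_t(1))$, and (3.11) applies. Outside $\Gamma$, the increments of $M=\int1_\Gamma dM$ are $\varepsilon\,o_t(1)$ by (3.6). So are those of $m$, by Lemma 3.2 and (3.4) applied to an exit time.

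Thus (3.7) holds. A deterministic partition $(t_i)$ of the original interval $[0,t]$ corresponds to the stopping times $\Theta_{t_i}\le\Theta_t$. Their largest gap tends to $0$ a.s. with the mesh, so $Z$ has zero quadratic variation in the original time.

A continuous local martingale of zero quadratic variation is constant. This gives uniqueness, and shows that the decompositions for different $n$ are compatible. By (1.2), ii) follows.

*Step 5. Proof of i).* The assertion depends only on the distribution of $(\mu_s)$. By Lemma 3.6, we may assume that $\mu_s=\nu_{T_s}$ on an arbitrary interval $[0,t_0]$. By (1.2) for $\nu$, on $\{t<\zeta\}$ the time $T_t$ precedes the time $\tau_n$ of $\nu$ for large $n$. We may therefore normalize $\nu$ as above. In the new clock, the $T_s$ are still integrable stopping times.

Now $m_s=m(\nu_0)+M'_s+Z_{T_s}$, where $M'_s=M_{T_s}$ is a square integrable càdlàg martingale. The sums $\sum_i(\Delta_iM')^{\otimes2}$ converge in probability to $[M']_t$. It remains to consider
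$$\sum_i\big((\Delta_im)^{\otimes2}-(\Delta_iM')^{\otimes2}\big).$$
By (3.7) and the Cauchy–Schwarz inequality, the terms with $T_{t_{i+1}}-T_{t_i}\le\delta$ have a sum which tends to $0$ in $L^1$ with $\delta$, uniformly over partitions.

For all but countably many $\delta$, the process $T$ has a.s. no jump of size exactly $\delta$. When the mesh is small, the remaining intervals are then those containing one of its finitely many larger jumps. Their terms converge to $(m_s-m_{s-})^{\otimes2}-(M'_s-M'_{s-})^{\otimes2}$.

The processes $m$ and $M'$ jump only when $T$ does, and their jumps are square summable (for $m$, by (3.4) and Fatou's lemma). Letting $\delta\to0$ proves i), with $[m]^c=[M']^c$. □

**Proof of Lemma 3.1** The function $F(x)=(\lambda^2+\|x\|^2)^{1/2}-\lambda$ is convex and satisfies $0\le F(x)\le\|x\|$. Its Hessian is at least $(3\lambda)^{-1}$ on the ball of radius $\lambda$. Hence $F(y)-F(x)-DF(x)(y-x)$ is nonnegative, and is at least $\|y-x\|^2/(6\lambda)$ when both points lie in that ball. Apply this to the successive values of $X^Q$, take expectations and sum, using (3.3). For the second assertion, use Itô's formula for $F(X^Q)$ in the same way. □

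**Proof of Lemma 3.2** Let $Q$ have side $r$. Consider the process $U$ of (3.1) for $B=B(c_Q,r\sqrt d)$, and let $A^Q$ be its compensator.

The process $\varphi_t(c_Q)-\varphi_t(m_t)$ has compensator $A$. It coincides with $U$ on the open set of times at which $m_t$ is interior to $B$. On an interval where a continuous semimartingale is constant, both its martingale part and its finite variation part are constant. Thus $dA=dA^Q$ on $\{m_t\in Q\}$, and for every stopping time $S$,
$$E\int_S^\infty1_{\{m_t\in Q\}}dA_t\le r\sqrt d\;P(S<\infty).$$

Choose continuous functions $\chi_Q\ge0$, equal to $1$ within distance $r$ of $Q$, with $\sum_Q\chi_Q\le C$. Let $S_Q$ be the first time at which $\mu_t(\chi_Q)\ge r^{1/2}$. The maximal inequality gives $\sum_QP(S_Q<\infty)\le Cr^{-1/2}$. If $m_t\in Q$ and $\mu_t(B(m_t,r))>r^{1/2}$, then $t\ge S_Q$. Consequently
$$E\int_0^\infty1_{\{\mu_t(B(m_t,r))>r^{1/2}\}}\,dA_t\le Cr^{1/2}.$$
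This is summable over dyadic $r$. By the Borel–Cantelli lemma, the measure $dA\,dP$ is carried by $\Gamma$. □

**Proof of Lemma 3.3** By (3.3), on $\Gamma_k$ every cube of side $r$ meeting $B(m_t,R\varepsilon)$ satisfies
$$\|X^Q_t\|\le C_1k\big(r^{1/2}+(R\varepsilon)^{1/2}\big).\tag{3.12}$$
Choose $r_k\le1$ so that $C_1kr^{1/2}\le r^{1/8}/4$ for $r\le r_k$. Define bounded linear maps by
$$\Lambda^\infty_uf=\nabla f(m_u),\qquad\Lambda^Q_uf=1_{\{m_u\in Q\}}\nabla f\big((m_u-c_Q)/r\big),$$
and put
$$-W^k=\int\Lambda^\infty dX^\infty+\sum_{r>r_k}\sum_Q\int\Lambda^QdX^Q+\sum_{r\le r_k}\sum_Q\int\Lambda^Qd\tilde X^Q.$$
Since $m$ is bounded, finitely many cubes occur at each scale. By (3.5), the term of scale $r\le r_k$ has bracket rate at most $Cr^{1/16}$. As $\sum_rr^{1/32}<\infty$, the series converges and $W^k$ has bounded rate.

In the rest of the proof, $\Delta$ denotes an increment between $t$ and $u\in[t,t+N\varepsilon^2]$, and constants may depend on $k,R,N$. Put $D_r^2=\sum_Q\sup_u\|\Delta\tilde X^Q\|^2$. By (3.5) and Doob's inequality,
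$$E_tD_r^2\le Cr^{1/16}\varepsilon^2.\tag{3.13}$$

Let $\varepsilon$ be small and $\varepsilon^3\le r\le r_k$. Then the right side of (3.12) is at most $r^{1/8}/2$. By (3.13), outside an event of $P_t$-probability $O(\varepsilon^{2-9/16})$, we have $D_r<r^{1/8}/2$ for all these $r$. The increments of $X^Q$ and $\tilde X^Q$ agree until $\|X^Q\|$ reaches $r^{1/8}$, and this cannot then happen before $t+N\varepsilon^2$. So we may assume that $\Delta X^Q=\Delta\tilde X^Q$ for all cubes of these sides which meet $B(m_t,R\varepsilon)$.

We now estimate $\Delta\Phi^r(m_t+\varepsilon x)-\Delta\Phi^r(m_t)$, uniformly in $u$ and in $|x|\le R$.

- The scales $r<\varepsilon^3$ contribute $O(\varepsilon^3)$, since $|\Phi^r|\le r$.
- For $\varepsilon^3\le r<R\varepsilon$, the term is at most $CrD_r$ in absolute value.
- For $R\varepsilon\le r\le r_k$, it equals $\varepsilon x\cdot\sum_Q\Lambda^Q_t\Delta\tilde X^Q$ up to $C\varepsilon^2D_r/r$, by Taylor's formula.
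- For the finitely many remaining terms, including $\Phi^\infty$, the same expansion holds with $X$ in place of $\tilde X$. The error is $O(\varepsilon^3)$ in $L^2(P_t)$.

By (3.13), the bounds on the errors add up to $O(\varepsilon^{2+1/32})$ in $L^2(P_t)$.

It remains to compare the sum of the linear terms with $-\varepsilon x\cdot\Delta W^k$. For fixed $r'\le r_k$, the scales below $r'$ contribute at most $C(r')^{1/32}\varepsilon^2$ in $L^2(P_t)$ to each. At each of the finitely many other scales, the two contributions differ by $\varepsilon^2o_t(1)$, by (3.6). Letting $r'\to0$ gives
$$\Delta\varphi(m_t+\varepsilon x)-\Delta\varphi(m_t)=-\varepsilon x\cdot\Delta W^k+\varepsilon^2o_t(1),$$
which is the assertion. □

**Proof of Lemma 3.4** Write $z=y-m(\mu)$ and $v=z/|z|$. Since there is no atom at the median, $\int v\,d\mu=0$. Therefore
$$\psi_\varepsilon(x)=\int\varepsilon^{-2}\big(|z-\varepsilon x|-|z|+\varepsilon x\cdot v\big)\,d\mu.$$
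The integrand lies between $0$ and $|x|^2/(2|z|)$. Evaluated at points $x_\varepsilon\to x$, it tends to $(|x|^2-(x\cdot v)^2)/(2|z|)$. Let $J(x)$ be the integral of this limit. Assertion i) follows from dominated convergence, convexity and (1.1).

Let $I=\infty$. For two linearly independent vectors, the two limiting integrands have a sum at least $c'/|z|$ with $c'>0$. So $\{J<\infty\}$ is contained in a line $\mathbb Re$. By (1.1), the sets $\{\psi_\varepsilon\le c\}$ are uniformly bounded for small $\varepsilon$. By Fatou's lemma, their limit points satisfy $J\le c$. This proves ii).

The matrix $H$ is an explicit integral. If $I=\infty$ and $J(e)<\infty$, then
$$ee^T=\lim_{j\to\infty}\frac{\int_{|z|>1/j}vv^T|z|^{-1}d\mu}{\int_{|z|>1/j}|z|^{-1}d\mu}.$$
We choose $e$ from this limit whenever it exists and has rank one, and take a fixed unit vector otherwise. This choice is Borel. □

**Proof of Lemma 3.5** Put $\omega(t,h)=\sup_{u\le h}|Z_{t+u}-Z_t|$. The first assumption, applied to an exit time, gives $P(\omega(S,h)\ge2\sqrt{Ch}\,|\mathcal F_S)\le1/4$. Since $Z$ is continuous, iteration gives
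$$P\big(\omega(S,h)\ge2j\sqrt{Ch}\,\big|\,\mathcal F_S\big)\le4^{-j},\qquad j\ge1.$$
Let $\eta_\delta$ be the supremum, over dyadic $\varepsilon$ with $\varepsilon^2\le4\delta$, of the optional projections of $t\mapsto\varepsilon^{-4}\omega(t,\varepsilon^2)^4$. By the tail estimate, $\eta_\delta$ is bounded by a constant. By the same estimate and the second assumption, $\eta_\delta\to0$ almost everywhere for $dt\otimes dP$. Moreover, for $h\le\delta$,
$$E[\omega(S,h)^4|\mathcal F_S]\le16h^2\eta_\delta(S).$$

Let $S\le T\le S+\delta$ be stopping times. Take $\theta\in[1,2[$ and $h_j=\theta2^j$, $j\in\mathbb Z$. By continuity, $|Z_T-Z_S|\le\sum_{h_j<T-S}\omega(S+h_j,h_j)$. Hölder's inequality gives, with $0/0=0$,
$$\frac{|Z_T-Z_S|^4}{T-S}\le C\sum_j1_{\{S+h_j<T\}}\frac{\omega(S+h_j,h_j)^4}{h_j}.$$
Condition the $j$-th term on $\mathcal F_{S+h_j}$, then integrate with respect to $d\theta/\theta$. We obtain
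$$E\frac{|Z_T-Z_S|^4}{T-S}\le C\,E\int_S^T\eta_\delta(t)\,dt.$$
Apply this with $S=T_i$ and $T=T_{i+1}\wedge(T_i+\delta)$. By the Cauchy–Schwarz inequality, the expectation in (3.7) is at most
$$C\,(ET_*)^{1/2}\Big(E\int_0^{T_*}\eta_\delta(t)\,dt\Big)^{1/2},$$
which tends to $0$ by dominated convergence. □

**Proof of Lemma 3.6** Let $(f_j)_{j\ge1}$ be dense in the unit ball of $C(\mathbb R^d\cup\{\infty\})$. The map $\nu\mapsto(2^{-j}\nu(f_j))_j$ identifies the laws on $\mathbb R^d\cup\{\infty\}$ with a compact convex subset $\mathcal K$ of the unit ball of $l_2$.

Fix $N$. Construct a copy of $(\mu_{it_0/2^N})_{0\le i\le2^N}$ in which each term is a measurable function of the preceding ones and of a new unit increment of a Brownian motion, independent of the first term. Conditional expectations of the last term interpolate this sequence by a continuous $\mathcal K$-valued martingale. Reparametrize this martingale by its bracket, and keep it constant afterwards. We obtain a continuous martingale $\nu^N$ with $d\langle\nu^N\rangle\le du$, and stopping times $T^N_s$ of mean at most $1$, such that $(\nu^N_{T^N_s})$ is distributed as $(\mu_s)$ on the grid.

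We have $E\|\nu^N_u-\nu^N_v\|^4\le C|u-v|^2$, and $\mathcal K$ is compact. So, along a subsequence, $(\nu^N,(T^N_s)_s)$ converges in distribution to some $(\nu,(T_s)_s)$ with $\nu$ continuous. Here $s/t_0$ runs over the dyadic rationals of $[0,1]$.

The increments of $\nu^N$ after time $u$ are orthogonal to the bounded continuous functions of $\nu^N_{\cdot\wedge u}$ and of finitely many $T^N_s\wedge u$. This passes to the limit. Hence, in the usual augmentation of the filtration generated by these variables, $\nu$ is a martingale and the $T_s$ are stopping times. Also $ET_s\le1$, and $(\nu_{T_s})$ is distributed as $(\mu_s)$ at the dyadic times. Taking right limits of $T$ for $s<t_0$ extends this to all times.

Finally, $\nu_0$ is distributed as $\mu_0$. By the maximal inequality, a.s. no $\nu_u$ charges $\infty$. □

### 3.3 Proof of Theorem 2.3

**Proof of i)** A law with $L_t<\infty$ charges no line, so $t_0<\zeta$ a.s. Let $T_0\le\dots\le T_N\le t_0$ be stopping times, and let $h_i$ be $\mathcal F_{T_i}$-measurable vectors with $|h_i|\le1$. By the Bichteler–Dellacherie theorem [19], it suffices to prove that the set of all sums $\sum_ih_i\cdot\Delta_im$ is bounded in probability.

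Let $\Omega_i=\{T_i<\tau_n,\ \max_{j\le i}L_{T_j}\le n\}$. These events decrease with $i$. As $n\to\infty$, $P(\Omega_N)\to1$ uniformly in the choice of the times. On $\Omega_i$,
$$|D^j\Phi^r_{T_i}|\le Cr^{\gamma+1-j},\qquad j\le3.$$
Since $\gamma>2$, the function $\varphi_{T_i}$ is then $C^3$, with third derivatives bounded by a constant. By (1.1), $H_i=D^2\varphi_{T_i}(m_{T_i})$ is at least $2/n$ times the identity.

With $0/0=0$, put
$$G_i=\int\frac{m_{T_i}-y}{|m_{T_i}-y|}\,\mu_{T_{i+1}}(dy).$$
Then $|G_i|\le1$, and $E[G_i|\mathcal F_{T_i}]=\nabla\varphi_{T_i}(m_{T_i})=0$ on $\Omega_i$. On $\Omega_{i+1}$, put $J_i=D^2\varphi_{T_{i+1}}(m_{T_i})-H_i$. Expanding the equation $\nabla\varphi_{T_{i+1}}(m_{T_{i+1}})=0$ gives
$$|\Delta_im+H_i^{-1}G_i|\le C\big(|J_i|^2+|\Delta_im|^2\big).\tag{3.14}$$
On the same event,
$$|G_i|+|J_i|\le C\|\Delta_iX^\infty\|+C\sum_rr^{-1}\Big(\sum_Q\|\Delta_iX^Q\|^2\Big)^{1/2}.$$
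Apply Lemma 3.1 with $\lambda=Cr^\gamma$, as (3.3) allows, and then Minkowski's inequality:
$$\Big(E\sum_i1_{\Omega_{i+1}}(|G_i|^2+|J_i|^2)\Big)^{1/2}\le C+C\sum_rr^{\gamma/2-1}<\infty.$$
At most one of the events $\Omega_i\setminus\Omega_{i+1}$ occurs. So the martingale sum $\sum_i1_{\Omega_i}h_i\cdot H_i^{-1}G_i$ is bounded in $L^2$. By (3.2), the sum of the errors (3.14) is bounded in $L^1$ on $\Omega_N$. Both bounds are independent of the times and of the $h_i$. □

**Proof of ii)** Let $\nu_\pm$ be the uniform laws on the unit discs centered at $(\pm3,0)$. Let $\nu_0$ be the law on $[-1,1]^2$ whose density is proportional to
$$1+\cos(2^jy_1)\quad\text{on the strip }2^{-j}<|y_2|\le2^{1-j},\qquad j\ge1.$$
For $|b|\le1$, put
$$\mu^b=\tfrac12\nu_0+\tfrac{1+b}4\nu_++\tfrac{1-b}4\nu_-.$$
Let $(b_t)$ be a Brownian motion started at $0$ and stopped at $\pm\delta$, with $\delta$ small. Let $Y$ have law $\mu^{b_\infty}$ given the Brownian path. In the Brownian filtration, $\mu_t=\mu^{b_t}$, and these laws have uniformly bounded densities.

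By symmetry, $m(\mu^b)=(g(b),0)$, with $g$ continuous and $g(0)=0$. Write $G_*(x)=\partial_1\varphi_{\nu_*}(x,0)$ for $*\in\{0,+,-\}$. Near $0$, the functions $G_\pm$ are smooth and $G_+<0<G_-$. The equation of the median reads $b=h(g(b))$, where
$$h=\frac{2G_0+G_++G_-}{G_--G_+}.$$
Moreover,
$$G_0'(x)=\int\frac{y_2^2}{((x-y_1)^2+y_2^2)^{3/2}}\,\nu_0(dy).$$
Extending the strips to all $y_1\in\mathbb R$ changes this integral by a function which is smooth near $0$. Integrating first in $y_1$, we find
$$G_0'(x)=c\sum_{j\ge1}2^{-j}\cos(2^jx)+\text{a smooth function}.\tag{3.15}$$
Here $c$ is a positive multiple of $\int_1^2\int_{\mathbb R}(1+u^2)^{-3/2}\cos(uv)\,du\,dv$. It is positive because $(1+u^2)^{-3/2}$ is a mixture of Gaussian functions. In particular $h$ is $C^1$ near $0$, with $h(0)=0$ and $h'(0)>0$, and $g$ is its local inverse.

Suppose that $g(b_t)$ is a semimartingale. Let $\tilde g$ be the product of $g$ with a smooth cutoff, supported in $]-\delta,\delta[$ and equal to $1$ near $0$. The process $b$ reaches each point of $]-\delta,\delta[$ with positive probability. The strong Markov property, applied to the successive passages from the support of the cutoff to $\pm\delta$, then shows that $\tilde g$ maps Brownian motion with any starting point to a semimartingale.

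By Çinlar, Jacod, Protter and Sharpe [3], a function with this property is locally a difference of two convex functions. So $g'$ has bounded variation near $0$, and therefore so do $h'$ and $G_0'$. Thus $G_0'$ is differentiable almost everywhere near $0$. But the series in (3.15) has a finite derivative at no point (Hardy [10]), a contradiction. □
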